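# Non-convex Optimization Below the Hessian Error: Tight Dimension Dependence with Inexact Gradient and Function

Claude

*Autonomous unpublished manuscript*

**Abstract.** Methods with an inexact Hessian matrix, gradient, and function are usually analyzed when the Hessian error is smaller than the curvature tolerance. We determine how the cost of approximate second-order optimality depends on the dimension $d$ when this condition fails. Let $\delta_0$ and $\delta_1$ bound the function and gradient errors, in units set by the tolerances. If $\delta_1\ll d^{-1/2}$, the cost is nearly dimension-free. If $\delta_1\gg d^{-1/2}$ and $\delta_0\ll d^{-1}$, the optimal number of queries is $\min\{d,d\delta_1^2\}+d^5\delta_0^4$, up to a factor $d^{o(1)}$. If both errors exceed these thresholds, it is $\exp(\Theta(d\min\{\delta_0,\delta_1^2\}))$, until the problem becomes unsolvable. Thus a sublinear number of function values can replace exponentially many inexact gradients. The algorithm rounds finite differences to one bit, which turns most of an adversarial gradient error into Gaussian noise. The lower bounds hold for all randomized algorithms.

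## I. Introduction

We study the problem
$$\min_{x\in\mathbb R^d} f(x),\tag{1}$$
where $f$ is non-convex and has an $L_H$-Lipschitz Hessian. Only approximations $h$, $g$, and $B$ of its value, gradient, and Hessian are available, with errors at most $\epsilon_f$, $\epsilon_g$, and $\epsilon_B$. We seek a point with $\|\nabla f(x)\|\le\epsilon_{\nabla f}$ and $\lambda_{\min}(\nabla^2f(x))\ge-\epsilon_H$.

Liu, Liu, Hsieh, and Tao [1] study trust-region and cubic regularization methods in which all three quantities are inexact. Their best iteration bound is
$$\mathcal O\big(\max\{(\epsilon_{\nabla f}-\epsilon_g)^{-3/2},(\epsilon_H-\epsilon_B)^{-3}\}\big).$$
It requires $\epsilon_B<\epsilon_H$, and function values serve only to test a step and adjust its size. They conclude by proposing the use of sampling to escape shallow local minima.

False minima arise naturally when $\epsilon_B>\epsilon_H$, since the oracle can then report a strict local minimum where $f$ has a saddle. The missing curvature must be recovered from $g$ and $h$. We ask how many queries this takes, and whether the two approximations together can do more than either one alone.

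Take the usual scaling $\epsilon_H=\sqrt{L_H\epsilon_{\nabla f}}$, and define the relative errors
$$\delta_0=\frac{\sqrt{L_H}\,\epsilon_f}{\epsilon_{\nabla f}^{3/2}},\qquad \delta_1=\frac{\epsilon_g}{\epsilon_{\nabla f}},\qquad \delta_2=\frac{\epsilon_B}{\epsilon_H}.\tag{2}$$
Suppose that $\delta_2$ exceeds a universal constant, $\delta_0=d^{-a}$, and $\delta_1=d^{-b}$. Table I gives the optimal number $Q^*$ of queries as $d\to\infty$, with the other parameters fixed.

**TABLE I.** Query complexity below the Hessian error.

| Errors | $Q^*$ |
|---|---|
| $b>1/2$ | $d^{o(1)}$ |
| $0<b<1/2$ and $a>1$ | $d^{\max\{1-2b,\ 5-4a\}+o(1)}$ |
| $b\le0$ and $a>1$ | $d^{1+o(1)}$ |
| $0<\max\{a,2b\}<1$ | $\exp\big(\Theta(d^{1-\max\{a,2b\}})\big)$ |
| $a<0$ and $b<0$ | $\infty$ |

The second row is the main result. For example, let $\delta_1=d^{-0.45}$. Gradients alone require $\exp(\Theta(d^{0.1}))$ queries, and even exact function values alone require $\Omega(d)$. Together they require $d^{0.1+o(1)}$ queries if $\delta_0=d^{-1.25}$, and $d^{0.6+o(1)}$ if $\delta_0=d^{-1.1}$.

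The contributions are the following.

- We give a method whose cost is that of gradient descent multiplied by $\tilde{\mathcal O}(1+d\delta_1^2+d^5\delta_0^4)$. The polynomial dependence on $d$ is spent entirely on function values.
- We prove that both terms are necessary. The term $d\delta_1^2$ remains even with exact function values. For $d^5\delta_0^4$, we construct an oracle that adjusts its answers online and conceals the adjustments in a multiscale Gaussian field.
- We locate the boundary of polynomial solvability for the three errors jointly, and determine $\log Q^*$ up to a constant factor beyond it.

Tightness refers to the dimension and the error levels. We do not claim optimal dependence on the initial gap or on the Lipschitz constant of the gradient. The errors are worst-case, so the lower bounds do not apply to fresh unbiased noise, which can be averaged away.

Section II reviews earlier work and Section III fixes the model. Section IV states the algorithms and theorems, Section V describes the sampling schemes, and Section VI concludes. Appendix A proves the theorems and Appendix B proves the lemmas.

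## II. Related Works

Cubic regularization with exact information was analyzed by Nesterov and Polyak [2]. Xu *et al.* [3] allowed an inexact Hessian, Yao *et al.* [4] also an inexact gradient, and Liu *et al.* [1] also inexact function values. Li and Wright [5] avoid function values by giving each negative curvature step a random sign, and our outer loop follows theirs. Shyam and Bullins [6] treat biased derivatives at tolerances above the bias. A recent survey is [7].

The closest work is that of Jin, Liu, Ge, and Jordan [8]. For function values alone, they show that polynomially many queries suffice when $\delta_0\lesssim1/d$, and that this threshold is optimal up to logarithms. They also identify $\delta_0\asymp1$ as the threshold for unlimited queries. For gradients alone, they give a polynomial method when $\delta_1\lesssim d^{-1/2}$. Yin *et al.* [9] and Davis *et al.* [10] analyze perturbed gradient descent with inexact gradients. With exact function values, a number of queries nearly linear in $d$ is known to suffice [11]. Each of these results uses one kind of oracle. To our knowledge, the joint complexity in the second row of Table I is new.

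Several of our ingredients are known. Gaussian smoothing is standard [12], and a gradient estimate serves as a control variate for directional derivatives in [13]. Curvature search by gradient differences appears in [14]. The argument that the set of trapped starting points is thin is due to Jin *et al.* [15]. Hiding a direction inside a narrow cone is the usual route to lower bounds for adversarial errors [8], [16], [17]. The distortion of random projections into a fixed dimension goes back to Matoušek [18], and median-of-means estimation is surveyed in [19]. The new steps are the coupling in Lemma 2 and the online construction in Lemma 8.

## III. Preliminary

The symbol $\|\cdot\|$ denotes the Euclidean or operator norm, and $\|X\|_p=(\mathbb E\|X\|^p)^{1/p}$. The letters $C$ and $c$ denote large and small universal constants, which may change between occurrences. The notation $\tilde{\mathcal O}$ hides powers of $\log(d\kappa\Delta)$, with $\kappa$ and $\Delta$ defined below. We take $d\ge16$.

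**Assumption 1 (Smoothness).** The Hessian of $f$ is $L_H$-Lipschitz, $\|\nabla^2f\|\le\kappa_H$, and $f(0)-\inf f\le\Delta_f$.

**Assumption 2 (Approximation).** A query at $x$ returns a number $h(x)$, a vector $g(x)$, and a symmetric matrix $B(x)$ with
$$|h(x)-f(x)|\le\epsilon_f,\quad\|g(x)-\nabla f(x)\|\le\epsilon_g,\quad\|B(x)-\nabla^2f(x)\|\le\epsilon_B .$$
The function $f$ is fixed in advance. The answers may depend on the history, but not on the algorithm's future random choices. The error bounds are known and lie in $(0,\infty]$, where $\infty$ represents a missing oracle.

**Definition 1 (Optimality).** A point $x$ is a *solution* if $\|\nabla f(x)\|\le\epsilon_{\nabla f}$ and $\lambda_{\min}(\nabla^2f(x))\ge-\epsilon_H$, where $\epsilon_H=\sqrt{L_H\epsilon_{\nabla f}}$.

**Definition 2 (Complexity).** $Q^*$ is the least $Q$ for which some randomized algorithm makes at most $Q$ queries and outputs a solution with probability at least $2/3$, for every $f$ and every oracle satisfying Assumptions 1 and 2.

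Replacing $f(x)$ by $L_H^2\epsilon_H^{-3}f(\epsilon_Hx/L_H)$, we assume from now on that
$$L_H=\epsilon_{\nabla f}=\epsilon_H=1 .$$
The errors become $\delta_0,\delta_1,\delta_2$ from (2). The Hessian bound becomes $\kappa=\kappa_H/\epsilon_H$ and the gap becomes $\Delta=L_H^2\Delta_f/\epsilon_H^3$. We take $\kappa,\Delta\ge1$. In the original units, $\kappa\Delta=\kappa_H\Delta_f\epsilon_{\nabla f}^{-2}$ is the complexity of gradient descent.

We use the following published facts.

**Lemma 1.** Let $\xi\sim N(0,I_d)$.

(a) (Talagrand [20].) If the law of $X$ has relative entropy at most $K$ with respect to $N(0,I_d)$, then $X$ and $\xi$ can be coupled so that $\mathbb E\|X-\xi\|^2\le2K$.

(b) (Maurey–Pisier [21].) If $F$ is $C^1$ with a polynomially bounded gradient and $p\ge2$, then $\|F(\xi)-\mathbb EF(\xi)\|_p\le C\sqrt p\,\|\nabla F(\xi)\|_p$.

(c) ([22].) If $v$ is uniform on the unit sphere, then $\Pr(|\langle v,x\rangle|>\tau\|x\|)\le2e^{-d\tau^2/2}$.

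(d) ([23].) The unit sphere has a $1/4$-net $\mathcal N$ with at most $9^d$ points. For vectors $u$ and symmetric matrices $A$, we have $\|u\|\le2\max_{a\in\mathcal N}|\langle a,u\rangle|$ and $\|A\|\le2\max_{a\in\mathcal N}|a^TAa|$.

## IV. Second-Order Optimality Below the Hessian Error

### A. Combining inexact gradients and function values

The outer loop uses two routines. $\mathtt{Grad}(x)$ is *correct* if it returns a vector within $1/8$ of $\nabla f(x)$. $\mathtt{Search}(x)$ is *correct* if it returns a unit vector $v$ with $v^T\nabla^2f(x)v\le-1/2$, or if it returns "none" and $\lambda_{\min}(\nabla^2f(x))\ge-1$.

> **Algorithm 1** Outer loop
>
> Set $x=0$. While fewer than $60\kappa\Delta$ gradient steps and fewer than $120\Delta$ curvature steps have been taken:
> 1. Compute $\hat g=\mathtt{Grad}(x)$.
> 2. If $\|\hat g\|>3/4$, take the gradient step $x\leftarrow x-\hat g/\kappa$.
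> 3. Otherwise call $\mathtt{Search}(x)$. If it returns "none", output $x$ and stop. If it returns $v$, take the curvature step $x\leftarrow x\pm v$ with a uniformly random sign.

Write $f_t(x)=\mathbb Ef(x+t\xi)$ with $\xi\sim N(0,I_d)$. The search is a power iteration on differences of $\nabla f_t$. Its parameters are specified in (5).

> **Algorithm 2** $\mathtt{Search}(x)$ with inexact gradient and function
>
> Perform up to $\ell$ runs of the following form.
> 1. Draw $w_0\sim N(0,R^2I/(4d))$. Abandon the run if $\|w_0\|>R$.
> 2. For $j=0,\dots,J-1$:
>    - Estimate $\nabla f_t(x+w_j)-\nabla f_t(x)$ by $\hat u_j$, obtained by applying the correction (4) to $g(x+w_j)-g(x)$.
>    - Set $w_{j+1}=w_j-\eta(\hat u_j+\frac34w_j)$.
>    - If $\|w_{j+1}\|>R$, return $w_{j+1}/\|w_{j+1}\|$.
>
> If no run returns a vector, return "none".

A random start has a component of order $R/\sqrt d$ along a direction of negative curvature. An adversarial error of that size can cancel it. Independent Gaussian noise is harmless even when its norm is $\sqrt d$ times larger. The correction (4) exploits this difference. With $m$ samples it reduces the adversarial error by about $\sqrt m$, at the price of adding Gaussian noise.

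**Theorem 1.** Let $\ell=\lceil C\log(d\kappa\Delta)\rceil$. Under Assumptions 1 and 2, Algorithms 1 and 2 find a solution with probability at least $2/3$, without using $B$, in each of the following cases.

(i) If $d\delta_1^2\le c\ell^{-3}$, they use $\tilde{\mathcal O}(\kappa\Delta)$ gradients and no function values.

(ii) If $\delta_1\le1/8$ and $d\delta_0\le c\ell^{-3/2}$, they use $\tilde{\mathcal O}(\kappa\Delta)$ gradients and
$$\tilde{\mathcal O}\big(\kappa\Delta\,(1+d\delta_1^2+d^5\delta_0^4)\big)$$
function values.

(iii) If $d\delta_0\le c\ell^{-3/2}$, they use $\tilde{\mathcal O}(d\kappa^3\Delta^2)$ function values and no gradients.

Each query is accompanied by $\mathcal O(d)$ arithmetic operations. Part (i) is a variant of known guarantees [8]–[10] and is included to complete Table I. Part (iii) reaches the error threshold of [8], up to logarithms, at a cost nearly linear in $d$.

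### B. Matching lower bounds

The two terms in part (ii) have different causes. A function value supplies one number about the hidden direction, and about $d\delta_1^2$ numbers are needed before that direction shows through the gradient error. The second term reflects the length of a finite difference. Differences over a distance below $d\delta_0$ can be falsified. Over that distance, third-order terms act like a further gradient error of size $(d\delta_0)^2$, which costs $d(d\delta_0)^4$ samples. No arrangement of the queries avoids either cost.

**Theorem 2.** Suppose that $\kappa,\Delta,\delta_2\ge C$.

(i) Even with exact function values, $Q^*\ge c\,(1+d\min\{1,\delta_1^2\})$.

(ii) For every $\nu>0$ there is $d_\nu$ such that, whenever $d\ge d_\nu$ and $d\delta_1^2\ge C\log d$,
$$Q^*\ge d^{1-\nu}\min\{1,d\delta_0\}^4 .$$

### C. The exponential range

If $\delta_1\le1/8$ and $\delta_2\le1/4$, Algorithm 1 can use $g$ and $B$ directly, and $Q^*=\mathcal O(\kappa\Delta)$. Apart from constant-factor windows, two cases remain. Define
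$$\theta=\begin{cases}\min\{\delta_0,\delta_1^2\}&\text{if }\delta_2\ge C\quad\text{(Case I)},\\ \delta_0^2\delta_2^2&\text{if }\delta_2\le1/4\text{ and }\delta_1\ge C\quad\text{(Case II)}.\end{cases}\tag{3}$$

**Theorem 3.** Let $\kappa,\Delta\ge C$. In either case of (3), if $\theta\le c$, then
$$\tfrac18e^{cd\theta}\le Q^*\le\Pi\,e^{Cd\theta}.$$
Here $\Pi$ is a fixed polynomial in $d,\kappa,\Delta$, and in Case II also in $\delta_0$. If $\theta\ge C$, then $Q^*=\infty$.

**Corollary 1.** Table I holds for fixed $\kappa,\Delta,\delta_2\ge C$.

*Proof.* The first three rows follow from the three parts of Theorem 1 together with Theorem 2. The last two follow from Case I of Theorem 3. ∎

## V. Randomized Sampling

### A. One-bit sampling

Let $F:\mathbb R^d\to\mathbb R$ have a $2$-Lipschitz Hessian, and suppose its values can be observed with error at most $2\delta_0$. Suppose also that a vector $u$ with $\|\nabla F(0)-u\|\le\delta$ is known. In Algorithm 2, $F(y)=f(x+w_j+y)-f(x+y)$.

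Fix $t>0$ and positive integers $m,\ell$, and put $M=C\ell^{3/2}(\delta+t^2d)$. For $i=1,\dots,m$ in turn, draw $\xi_i\sim N(0,I_d)$ and use the observed values to evaluate
$$D(\xi_i)=\frac{F(t\xi_i)-F(-t\xi_i)}{2t}-\langle u,\xi_i\rangle .$$
Clip the result to $[-M,M]$ and call it $\hat D_i$. Draw $b_i\in\{-1,1\}$ with mean $\hat D_i/M$. The estimate is
$$\hat u=u+\frac Mm\sum_{i=1}^mb_i\xi_i .\tag{4}$$

However the sign $b_i$ is chosen, the density of $b_i\xi_i$ is at most twice the Gaussian density. So this vector can be coupled with a Gaussian vector at mean-square distance $\mathcal O(1)$, although its norm is about $\sqrt d$.

**Lemma 2.** Put $\varepsilon_0=Me^{-\ell}+2\delta_0/t$. Then
$$\hat u=\mathbb E\nabla F(t\xi)+\frac M{\sqrt m}\,\zeta+r,$$
where, conditionally on everything preceding the call, $\zeta\sim N(0,I_d)$ and $\mathbb E\|r\|\le2M/\sqrt m+\varepsilon_0$. Moreover, with conditional probability at least $1-e^{-\ell}$,
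$$\|\hat u-\mathbb E\nabla F(t\xi)\|\le CM\sqrt{(d+\ell)/m}+\varepsilon_0 .$$

### B. Reweighted sampling

For Theorem 3 we reweight a single Gaussian sample of size about $e^k$. This simulates a shift by $\sqrt k$ standard deviations in every direction at once.

**Lemma 3.** In either case of (3), let $\theta\le c$ and $\|\nabla f(x)\|\le16\sqrt{\kappa\Delta}$. Then $\Pi e^{Cd\theta}\log(2/p)$ queries suffice to estimate $\nabla f(x)$ within $1/8$ and $\nabla^2f(x)$ within $1/4$, with probability at least $1-p$.

This lemma bounds queries only. Its estimator uses an exponentially large net.

## VI. Conclusion

When the Hessian error exceeds the curvature tolerance by a constant factor, we have determined the dimension dependence of second-order optimality for all function and gradient errors, apart from the boundaries between the rows of Table I. In this regime, function values can reduce an exponential cost to a sublinear one.

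Two questions remain open. In Case II we know when the cost is polynomial, but not its optimal degree. Also, the oracle in Theorem 2(ii) uses the query history, whereas our other lower bounds use errors that are fixed functions of $x$. For such fixed errors, the term $d^5\delta_0^4$ may be improvable.

## Appendix A. Proofs

### A. Proof for the upper bound

Set $p=1/(4000\kappa\Delta)$.

**Lemma 4.** As long as all calls have been correct, the iterates of Algorithm 1 satisfy $\|\nabla f(x)\|\le16\sqrt{\kappa\Delta}$. If each call at such a point is correct with conditional probability at least $1-p$, then Algorithm 1 outputs a solution with probability at least $2/3$.

The parameters of Algorithm 2 are
$$\eta=\frac1{2\kappa},\quad J=\Big\lceil\frac{10\ell}\eta\Big\rceil,\quad R=\frac1{100\ell},\quad\beta=\frac R{C_1\sqrt{d\ell}},\quad t=\frac{2\delta_0}\beta,\quad m=\Big\lceil\frac{M^2}{\beta^2}\Big\rceil .\tag{5}$$
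We first choose $C_1$ large, then the constant in $\ell$ large, and finally the constant $c$ in Theorem 1 small. The three cases of that theorem use the following estimates.

- In case (i), $2\delta_1\le\beta$. We omit the correction and set $t=0$.
- In case (ii), we apply (4) with $u=g(x+w_j)-g(x)$ and $\delta=2\delta_1$.
- In case (iii), we apply (4) with $u=0$ and $\delta=\kappa$.

**Lemma 5.** In each case, Algorithm 2 is correct with probability at least $1-p$.

**Proof of Theorem 1.** In cases (ii) and (iii), (5) gives $t\sqrt d=200C_1\ell^{3/2}d\delta_0$. Hence
$$m\le1+C\ell^{12}(d\delta^2+d^5\delta_0^4).$$
There are $\mathcal O(\Delta)$ searches, each with at most $\ell J=\mathcal O(\kappa\ell^2)$ steps. A step uses at most two gradients and, if it is corrected, $4m$ function values.

In cases (i) and (ii), take $\mathtt{Grad}(x)=g(x)$. Lemmas 4 and 5 then give the result.

In case (iii), implement $\mathtt{Grad}$ by (4) with
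$$F(y)=f(x+y),\quad u=0,\quad\delta=16\sqrt{\kappa\Delta},\quad t=\frac1{4\sqrt d},\quad m=\lceil CM^2(d+\ell)\rceil .$$
The smoothing bias is at most $t^2d/2=1/32$. Each of $CM\sqrt{(d+\ell)/m}$, $Me^{-\ell}$, and $2\delta_0/t$ is also at most $1/32$. By Lemma 2, the call is correct with probability at least $1-e^{-\ell}\ge1-p$.

The $\mathcal O(\kappa\Delta)$ calls of $\mathtt{Grad}$ cost $\tilde{\mathcal O}(d\kappa^2\Delta^2)$ in total, and the searches cost $\tilde{\mathcal O}(d\kappa^3\Delta)$. ∎

### B. Proof for the polynomial lower bounds

For each lower bound we give a random instance on which every deterministic algorithm fails with probability greater than $1/3$. Averaging over the seed then covers randomized algorithms. An answer is *admissible* if it satisfies Assumption 2.

Fix a smooth nonincreasing function $\chi$ equal to $1$ on $(-\infty,1/4]$ and to $0$ on $[1,\infty)$. For a unit vector $v$ and a large universal constant $r_0\ge4$, define
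$$s_v(x)=-2\langle v,x\rangle^2\chi(\|x\|^2/r_0^2),\qquad f_v(x)=\|x\|^2+s_v(x).$$
Call $x$ *$\tau$-flat* if $|\langle v,x\rangle|\le\tau\|x\|$. In the random instances, $v$ is uniform on the sphere.

**Lemma 6.** There is a universal $C_0\ge1$ with the following properties.

(a) Everywhere, $|s_v|\le C_0$, $\|\nabla^2s_v\|\le C_0$, and $\|\nabla^3s_v\|\le1/2$.

(b) At a $\frac12$-flat point, $\|\nabla f_v\|\ge2$ or $\lambda_{\min}(\nabla^2f_v)\le-2$.

(c) At a $\tau$-flat point, $|s_v|\le C_0\tau^2$ and $\|\nabla s_v\|\le C_0\tau$.

(d) If $x$, $x'$, and $x-x'$ are $\tau$-flat, then $|s_v(x)-s_v(x')|\le C_0\tau^2\|x-x'\|$.

The next lemma is an adaptive form of the Cameron–Martin bound. Recall that an isonormal process $\Xi$ on a Hilbert space is a centered Gaussian family with $\mathbb E\,\Xi(a)\Xi(a')=\langle a,a'\rangle$.

**Lemma 7.** A deterministic rule chooses, for finitely many $i$, a vector $a_i$ and a number $\mu_i$ as functions of $Y_1,\dots,Y_{i-1}$. Under $P_0$ it observes $Y_i=\Xi(a_i)$, and under $P_1$ it observes $Y_i=\Xi(a_i)+\mu_i$. Suppose that for every sequence of observations there is a vector $\zeta$ with $\|\zeta\|\le\varepsilon$ and $\mu_i=\langle\zeta,a_i\rangle$ for all $i$. Then the two laws of $(Y_i)$ are within total variation distance $\varepsilon/2$.

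Put $\tau_*=4\sqrt{(\log d)/d}$. Call a list of points *regular* if all its points and all their pairwise differences are $\tau_*$-flat. Below, $C_q$ depends only on $q$.

**Lemma 8.** Fix an integer $q\ge4$. For large $d$ and any $\rho\in[1/d,1]$, there is a map $\Phi$ from $\mathbb R^d$ to a Hilbert space, not depending on $v$, with the following properties.

(a) $\|D\Phi\|\le d^{-1/2}$ everywhere. With probability $1-o(1)$, the field $W(x)=\Xi(\Phi(x))$ and its first three derivatives are bounded in norm by $1/2$ on $\mathbb R^d$.

(b) For each $v$, one can assign a $C^1$ function $S_n$ to every regular list $x_1,\dots,x_n$ with $n\le d$, so that
$$|S_n(x_n)-s_v(x_n)|\le C\tau_*^2\rho\,d^{2/q}.$$

(c) For such a list, let $S_i$ be the function assigned to its first $i$ points. There is a vector $\zeta$ with
$$\|\zeta\|^2\le C_q\,\frac{n\,d^{4/q}\log^7d}{d\rho^4}$$
such that $\langle\zeta,\Phi(\cdot)\rangle$ and $S_i$ have the same value and gradient at $x_i$, for every $i\le n$.

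**Proof of Theorem 2(i).** Take $f=f_v$, which satisfies Assumption 1 by Lemma 6(a). The oracle returns $h=f_v$ and $B=0$. It returns $g=2x$ when this is admissible, and the exact gradient otherwise.

First consider the experiment in which $g=2x$ is always returned. Its answers depend on $v$ only through the numbers $\langle v,x_i\rangle$. Orthonormalize the $Q$ queries and the output in order, and reveal the corresponding coordinates of $v$.

Given the revealed coordinates, the rest of $v$ is uniform on a sphere in the orthogonal complement. The coordinates therefore have the same law as in a fixed orthonormal frame. If $P$ projects onto the span of the queries and the output, it follows that $\mathbb E\|Pv\|^2\le(Q+1)/d$.

With probability at least $3/4$, all these points are thus $\tau$-flat for $\tau=2\sqrt{(Q+1)/d}$. Suppose $\tau\le\min\{1/2,\delta_1/C_0\}$. On this event, the experiment coincides with the real run by Lemma 6(c), and the output is not a solution by Lemma 6(b). Hence $Q^*+1\ge cd\min\{1,\delta_1^2\}$.

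For $Q=0$ no admissibility condition is needed, so also $Q^*\ge1$. ∎

**Proof of Theorem 2(ii).** Choose $q\ge\max\{4,17/\nu\}$, and put
$$k=\min\{1,d\delta_0\},\qquad Q_0=d^{1-17/q}k^4,\qquad\rho=k\,d^{-3/q}.$$
Since $Q^*\ge1$, we may assume $Q_0\ge1$. Then $k\ge d^{-1/4}$, so $\rho\ge1/d$.

Consider an algorithm with at most $Q_0$ queries, and treat its output as one further query. The list of queries has length at most $2Q_0\le d$. For every regular list of this length, Lemma 8(c) gives
$$\|\zeta\|^2\le C_qd^{-1/q}\log^7d=o(1).\tag{6}$$

*The instance.* Let $f=f_v+W$, with $v$ and $W$ independent. On the event $\mathcal E$ of Lemma 8(a), $f$ satisfies Assumption 1 and no $\frac12$-flat point is a solution.

While the list $x_1,\dots,x_i$ is regular, the oracle returns $B=0$ together with the value and gradient at $x_i$ of
$$\|x\|^2+W(x)+S_i(x).\tag{7}$$
Once the list is irregular, it answers exactly.

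*Admissibility.* By Lemma 8(b), the function error is at most $C\delta_0d^{-1/q}\log d\le\delta_0$. The gradient error is at most
$$\|\nabla S_i(x_i)\|+\|\nabla s_v(x_i)\|\le\|\zeta\|d^{-1/2}+C_0\tau_*\le\delta_1 .$$
On $\mathcal E$, the Hessian error is at most $C_0+3\le\delta_2$.

*Indistinguishability.* Compare (7) with the null experiment, which returns $B=0$ and the value and gradient of $\|x\|^2+W(x)$. Fix $v$, and stop both experiments at the first irregular query.

Each answer consists of $d+1$ linear observations of $\Xi$, with vectors $\Phi(x_i)$ and $\partial_l\Phi(x_i)$. In (7) these observations are shifted by $S_i(x_i)$ and $\partial_lS_i(x_i)$, which are determined by the past. Apply Lemma 8(c) to the longest regular prefix. By (6) and Lemma 7, the stopped transcripts are within total variation $o(1)$, uniformly in $v$.

In the unstopped null experiment, the queries are independent of $v$. By Lemma 1(c) and a union bound, the entire list is regular with probability $1-o(1)$. The same therefore holds for the real oracle. Since $\Pr(\mathcal E)=1-o(1)$, it also holds conditionally on $\mathcal E$. A regular list ends in a $\frac12$-flat output, which is not a solution. Thus $Q^*>Q_0\ge d^{1-\nu}k^4$. ∎

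### C. Proof for the exponential range

**Proof of Theorem 3.** For the upper bound, run Algorithm 1 with the estimates $\hat g,\hat H$ of Lemma 3. Let $\mathtt{Search}$ return a bottom eigenvector of $\hat H$ if $\lambda_{\min}(\hat H)\le-3/4$, and "none" otherwise. This is correct whenever $\|\hat H-\nabla^2f(x)\|\le1/4$, so Lemma 4 applies.

For the lower bound, the oracle returns $(\|x\|^2,2x,2I)$ when this is admissible, and exact answers otherwise.

In Case I, take $f=f_v$ and $\tau=\sqrt\theta/C_0$. By Lemma 6, this answer is admissible at every $\tau$-flat point, and no $\frac12$-flat point is a solution.

In Case II, take $f=\|x\|^2+\psi$, where $\psi(x)=2\langle v,x\rangle\chi(\|x\|^2/r^2)$. For a universal $C_2\ge1$, we have $\|\nabla^j\psi\|\le C_2r^{1-j}$ for $j\le3$. Set $r=C_2/\delta_2\ge4C_2$. Assumption 1 holds because $f\ge\|x\|^2-2\|x\|\ge-1$, $\|\nabla^2\psi\|\le\delta_2$, and $\|\nabla^3\psi\|\le1$.

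Since also $\|\nabla\psi\|\le C_2\le\delta_1$, the answer is admissible at $\tau$-flat points for $\tau=\delta_0/(2r)=\sqrt\theta/(2C_2)$. Again no $\frac12$-flat point is a solution. Indeed, if $\|x\|\ge r/2$, then $\|\nabla f(x)\|\ge r-C_2>1$. Otherwise $\nabla f(x)=2x+2v$, whose component orthogonal to $x$ has norm at least $\sqrt3$.

In both cases, the answers $(\|x\|^2,2x,2I)$ produce queries and an output that do not depend on $v$. If $Q\le\frac18e^{d\tau^2/2}$, all queries are $\tau$-flat with probability at least $3/4$. The output is $\frac12$-flat with probability at least $1-4/d\ge3/4$. The algorithm thus fails with probability at least $1/2$. If $\tau\ge1$, every point is $\tau$-flat and the argument applies to every $Q$. ∎

## Appendix B. Proof of Lemmas

### A. Lemmas for the upper bound

**Proof of Lemma 4.** Stop the process at the first incorrect call. Before that time, a gradient step decreases $f$ by at least
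$$\frac1\kappa\Big(\frac12\|\hat g\|^2-\frac18\|\hat g\|\Big)\ge\frac3{16\kappa}.$$
A curvature step satisfies
$$f(x\pm v)\le f(x)\pm\langle\nabla f(x),v\rangle-\tfrac14+\tfrac16 .$$
It decreases $f$ by at least $1/12$ in expectation, and it increases $f$ by at most $1$. Hence $f(x)-\inf f\le121\Delta$ at every call. The inequality $\|\nabla f\|^2\le2\kappa(f-\inf f)$ gives the gradient bound.

The expected numbers of gradient and curvature steps are at most $16\kappa\Delta/3$ and $12\Delta$. By Markov's inequality, each cap is reached with probability at most $1/10$. There are at most $400\kappa\Delta$ calls, so an incorrect one occurs with probability at most $1/10$. Outside these three events, the output has $\|\nabla f\|\le7/8$ and $\lambda_{\min}(\nabla^2f)\ge-1$. ∎

**Proof of Lemma 5.** The Hessian of $f_t$ is $1$-Lipschitz and bounded by $\kappa$. Also $\|\nabla^2f_t(x)-\nabla^2f(x)\|\le t\sqrt d\le1/16$.

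In cases (ii) and (iii), $M/\beta\le C\ell^3\kappa\sqrt d\le e^\ell$, so $\varepsilon_0\le2\beta$. By Lemma 2, each step has the form
$$w_{j+1}=w_j-\eta\big(\nabla f_t(x+w_j)-\nabla f_t(x)+\tfrac34w_j+s\zeta_j+r_j\big).\tag{8}$$
Here $s=M/\sqrt m$ is deterministic, the $\zeta_j$ are standard Gaussian vectors independent of each other and of $w_0$, and $\mathbb E\|r_j\|\le4\beta$. Except with probability $e^{-\ell}$ per step,
$$\|s\zeta_j+r_j\|\le C\beta\sqrt{d\ell}\le R/100.\tag{9}$$
In case (i), the same statements hold with $s=0$. After a run ends, we set $r_j=0$ and draw the remaining $\zeta_j$ independently.

Let $H=\nabla^2f_t(x)+\frac34I$ and $A=I-\eta H$. Then $A\succeq I/8$, and $A^{-1}\succeq I+\eta H$.

*A returned vector has negative curvature.* Suppose that (9) holds and $\|w_j\|\le R<\|w_{j+1}\|$. Then $w_{j+1}=Aw_j+\eta n$ with $\|n\|\le R^2/2+R/100\le0.015R$. For $v=w_{j+1}/\|w_{j+1}\|$,
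$$1+\eta\,v^THv\le v^TA^{-1}v\le\frac{\|w_j\|+8\eta\|n\|}{\|w_{j+1}\|}\le1+0.12\eta .$$
Thus $v^T\nabla^2f(x)v\le0.12-\frac34+\frac1{16}<-\frac12$. The probability that (9) ever fails is at most $\ell Je^{-\ell}\le p/2$.

*Negative curvature is found.* Suppose $\lambda_{\min}(\nabla^2f(x))<-1$. The least eigenvalue of $H$ is then $-\mu$ with $\mu\ge1/8$. Let $v_1$ be a corresponding unit eigenvector. Put $\lambda=\|A\|=1+\eta\mu$ and $U=320\beta$. By (5), $\lambda^J\ge e^\ell$ and $J\eta R\le1/6$.

Fix the sequence $(\zeta_j)$. Call a starting point *trapped* if some sequence $(r_j)$ satisfying
$$\eta\sum_{j<J}\lambda^{-j-1}\|r_j\|\le U\tag{10}$$
keeps $w_0,\dots,w_J$ in the ball of radius $R$ under (8). The trapped set is closed and depends on the run only through $(\zeta_j)$.

Suppose two trapped points differ by $\omega v_1$, with $\omega\ge8U$. The difference of their trajectories obeys
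$$e_{j+1}=Ae_j-\eta E_je_j-\eta(r_j-r_j'),\qquad\|E_j\|\le R .$$
We claim that $\|e_j-\lambda^j\omega v_1\|\le\lambda^j\omega/2$ for $j\le J$. If this holds at all earlier indices, then unrolling the recursion gives
$$\|e_j-\lambda^j\omega v_1\|\le\eta\sum_{i<j}\lambda^{j-1-i}\big(R\|e_i\|+\|r_i\|+\|r_i'\|\big)\le\lambda^j\big(\tfrac32J\eta R\,\omega+2U\big)\le\tfrac12\lambda^j\omega .$$
This proves the claim. It implies $2R\ge\|e_J\|\ge4Ue^\ell$, which contradicts the choice of $\ell$.

The trapped set therefore meets each line parallel to $v_1$ in a set of diameter at most $8U$. The coordinate $\langle w_0,v_1\rangle$ has density at most $\sqrt d/R$ and is independent of the other coordinates. So $w_0$ is trapped with probability at most $8U\sqrt d/R\le1/10$.

For the actual residuals, the left side of (10) has expectation at most $4\beta/\mu\le U/10$. Hence (10) fails with probability at most $1/10$. Finally, $\Pr(\|w_0\|>R)\le1/4$. Each run therefore returns a vector with conditional probability at least $1/2$. All runs fail with probability at most $2^{-\ell}\le p/2$. ∎

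### B. Lemmas for the lower bounds

**Proof of Lemma 6.** By scaling and the product rule, $\|\nabla^js_v\|\le Cr_0^{2-j}$ for $j\le3$, with $C$ independent of $d$ and $r_0$. This gives (a) when $r_0$ is large.

For $\|x\|<r_0/2$, the Hessian of $f_v$ is $2I-4vv^T$. For a $\frac12$-flat point with $\|x\|\ge r_0/2$, the inequality $\chi'\le0$ shows that the radial derivative is at least
$$2\|x\|-4\langle v,x\rangle^2/\|x\|\ge\|x\|\ge2 .$$
This proves (b).

Part (c) follows from the product rule, since $|\langle v,x\rangle|\le r_0\min\{1,\tau\}$ at $\tau$-flat points in the support of $s_v$.

Part (d) follows from (c) if $\|x-x'\|\ge1$, after enlarging $C_0$. Otherwise we may assume that both points have norm at most $r_0+1$. Then
$$|\langle v,x\rangle^2-\langle v,x'\rangle^2|\le2(r_0+1)\tau^2\|x-x'\|,$$
and the cutoff is Lipschitz, which gives (d). ∎

**Proof of Lemma 7.** Apply the Gram–Schmidt process to obtain $e_i=\sum_{j\le i}\alpha_{ij}a_j$. If $a_i$ lies in the span of its predecessors, take $e_i=0$ and all $\alpha_{ij}=0$. Put $Z_i=\sum_{j\le i}\alpha_{ij}Y_j$.

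Under both laws, $Y_i=\sum_{j\le i}\langle a_i,e_j\rangle Z_j$, because the shifts satisfy the same linear relations as the vectors $a_i$. So it suffices to compare the laws of $(Z_i)$.

If $e_i\ne0$, then given the past, $Z_i$ is normal with variance $1$. Its mean is $0$ under $P_0$ and $\sum_j\alpha_{ij}\mu_j=\langle\zeta,e_i\rangle$ under $P_1$. By the chain rule and Bessel's inequality, the relative entropy is at most $\varepsilon^2/2$. Pinsker's inequality completes the proof. ∎

**Proof of Lemma 8.** *The feature map.* Let $\varphi$ be the $q$-fold tensor product of the cardinal B-spline of degree five. It is $C^4$, positive on $(0,6)^q$, and zero elsewhere. Let $\rho_j=2^j\rho$ for $0\le j\le j_*$, where $\rho_{j_*}\in[1,2)$, so that $j_*\le C\log d$. For $z\in\mathbb Z^q$, put $\varphi_{j,z}(y)=\varphi(y/\rho_j-z)$.

The partition of unity and the two-scale relation for B-splines [25] give
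$$\sum_z\varphi_{j,z}=1,\qquad\varphi_{j+1,z'}=\sum_z\pi_{z,z'}\varphi_{j,z},\qquad\pi_{z,z'}=\prod_{l=1}^q2^{-5}\binom6{z_l-2z_l'}.\tag{11}$$
In particular, $\pi_{z,z'}\ge0$ and $\sum_{z'}\pi_{z,z'}=1$.

Let $\Gamma$ be a $q\times d$ matrix with independent standard normal entries. The Hilbert space consists of arrays $(\zeta_{j,z}(\Gamma))$, with squared norm $\mathbb E_\Gamma\sum_{j,z}\zeta_{j,z}^2$. Put $\Psi(x)=\chi(\|x\|^2/(4r_0^2))$, so that $\Psi s_v=s_v$. Define
$$\Phi(x)_{j,z}(\Gamma)=\sigma\rho_j\Psi(x)\varphi_{j,z}(\Gamma x),\qquad\sigma=\frac{\rho^2}{\sqrt d\,\log^2d}.$$

*Part (a).* At each point and level, at most $6^q$ splines contribute. For a unit vector $a$, the moments of $\|\Gamma a\|$ depend only on $q$. Hence
$$\|D^i\Phi\|^2\le C_q\sigma^2\sum_j\rho_j^{2-2i}\qquad(0\le i\le4).$$
With $\varsigma=C_qd^{-1/2}\log^{-3/2}d$, this gives $\|D^i\Phi\|\le\varsigma$ for $i\le3$ and $\|D^4\Phi\|\le d\varsigma$. In particular, $\|D\Phi\|\le d^{-1/2}$ for large $d$, and $W$ has a $C^3$ version by Kolmogorov's criterion.

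For $i\le3$, consider the Gaussian process $D^iW(x)[a,\dots,a]$, indexed by $\|x\|\le2r_0$ and $\|a\|=1$. Its standard deviation is at most $\varsigma$. In its canonical metric, the covering number at radius $u\varsigma$ is at most $(Cd/u)^{2d}$ for $0<u\le2$. Dudley's entropy bound [23] shows that its expected absolute supremum is at most
$$C\varsigma\sqrt{d\log d}\le C_q/\log d .$$
The field vanishes outside this ball. Polarization and Markov's inequality prove (a).

*Part (b).* Fix a regular list and a matrix $\Gamma$. Call $(j,z)$ *active* if $\varphi_{j,z}(\Gamma x_i)>0$ for some $i$. Give it the label $\lambda_{j,z}=s_v(x_i)$ for the first such $i$. Define
$$T_j(y)=\sum_{z:\,(j,z)\text{ active}}\lambda_{j,z}\varphi_{j,z}(y),\qquad S_n(x)=\Psi(x)\,\mathbb E_\Gamma T_0(\Gamma x).$$
A label never changes when the list is extended. A spline activated after time $i$ has zero value and gradient at $\Gamma x_i$. Consequently,
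$$S_n\text{ and }S_i\text{ have the same value and gradient at }x_i\quad(i\le n).\tag{12}$$

Let $K(\Gamma)$ be the maximum of $1$ and the ratios $\|x_i-x_{i'}\|/\|\Gamma(x_i-x_{i'})\|_\infty$ over distinct points of the list. For a unit vector $a$, we have $\Pr(\|\Gamma a\|_\infty\le1/u)\le u^{-q}$. Thus $\Pr(K>u)\le d^2u^{-q}$ for $u\ge1$, and integration gives
$$\mathbb EK^2\le2d^{4/q}.\tag{13}$$
If one spline of level $j$ is positive at both $\Gamma x_i$ and $\Gamma x_{i'}$, then $\|x_i-x_{i'}\|\le6K\rho_j$. By Lemma 6(d),
$$|s_v(x_i)-s_v(x_{i'})|\le C\tau_*^2K\rho_j .\tag{14}$$
So $T_0(\Gamma x_n)$ is a convex combination of labels within $C\tau_*^2K\rho$ of $s_v(x_n)$. Taking expectations and using (13) and $\Psi s_v=s_v$ proves (b).

*Part (c).* Set $\zeta_{j,z}=0$ at inactive indices. At active indices, set
$$\zeta_{j,z}=\frac1{\sigma\rho_j}\Big(\lambda_{j,z}-\sum_{z'}\pi_{z,z'}\lambda_{j+1,z'}\Big)\quad(j<j_*),\qquad\zeta_{j_*,z}=\frac{\lambda_{j_*,z}}{\sigma\rho_{j_*}}.$$
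If $\pi_{z,z'}>0$, then (11) shows that $\varphi_{j+1,z'}$ is positive wherever $\varphi_{j,z}$ is. Hence the coarser label is defined, and (14) at level $j+1$ compares it with $\lambda_{j,z}$. Using Lemma 6(c) at the top level, we get $|\zeta_{j,z}|\le C\tau_*^2K/\sigma$ at all levels.

There are at most $6^qn(j_*+1)$ active indices. By (13),
$$\|\zeta\|^2\le C_q\,n\log d\cdot\frac{\tau_*^4d^{4/q}}{\sigma^2}\le C_q\,\frac{n\,d^{4/q}\log^7d}{d\rho^4}.$$

Put $T_{j_*+1}=0$. By (11), the function $\sigma\rho_j\sum_z\zeta_{j,z}\varphi_{j,z}$ differs from $T_j-T_{j+1}$ only by inactive splines. These vanish, together with their gradients, at every $\Gamma x_i$. Sum over $j$, take $\mathbb E_\Gamma$, and multiply by $\Psi$. It follows that $\langle\zeta,\Phi(\cdot)\rangle$ and $S_n$ have the same value and gradient at every $x_i$. Now (12) gives (c). ∎

### C. Lemmas for sampling

**Proof of Lemma 2.** The function $D$ is odd, and
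$$\nabla D(\xi)=\tfrac12\big(\nabla F(t\xi)+\nabla F(-t\xi)\big)-u,\qquad\|\nabla D(\xi)\|\le\delta+t^2\|\xi\|^2 .$$
Gaussian integration by parts gives $\mathbb E[D(\xi)\xi]=\mathbb E\nabla F(t\xi)-u$.

By Lemma 1(b), $\|D(\xi)\|_{2\ell}\le M/e$ when the constant in $M$ is large. Therefore $\mathbb E[D^2\mathbb I(|D|>M)]\le M^2e^{-2\ell}$. The oracle changes $D(\xi_i)$ by at most $2\delta_0/t$, and clipping is $1$-Lipschitz. Thus $\|\hat D_i-D(\xi_i)\|_2\le\varepsilon_0$, conditionally on the past.

Let $X_i=b_i\xi_i$, and let $\bar X_i$ be its conditional mean given everything before $\xi_i$ is drawn. Every scalar random variable $Z$ satisfies $\|\mathbb E[Z\xi]\|\le\|Z\|_2$, so
$$\|u+M\bar X_i-\mathbb E\nabla F(t\xi)\|\le\varepsilon_0 .\tag{15}$$

For a measurable set $S$, conditionally on the past,
$$\Pr(X_i\in S)\le\Pr(\xi_i\in S)+\Pr(-\xi_i\in S).$$
The conditional law of $X_i$ thus has relative entropy at most $\log2$ with respect to $N(0,I_d)$. By Lemma 1(a), we can couple $X_i$ with a conditionally standard Gaussian vector $\zeta_i$ so that the conditional mean of $\|X_i-\zeta_i\|^2$ is at most $2$. The coupling can be chosen measurably in the past [24, Cor. 5.22], and it is used only in the analysis.

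Construct these couplings in order. The $\zeta_i$ are then independent, so $\zeta=m^{-1/2}\sum_i\zeta_i$ is standard Gaussian. The vectors $X_i-\zeta_i-\bar X_i$ are martingale differences with second moment at most $2$. Hence
$$\mathbb E\Big\|\frac Mm\sum_i(X_i-\zeta_i-\bar X_i)\Big\|\le M\sqrt{2/m}.$$
Together with (15), this proves the first claim.

For a unit vector $a$, we have $|\langle a,X_i\rangle|=|\langle a,\xi_i\rangle|$. So the martingale differences $\langle a,X_i-\bar X_i\rangle$ are conditionally sub-Gaussian with a universal constant. A Chernoff bound and a union bound over the net of Lemma 1(d) give $\|\sum_i(X_i-\bar X_i)\|\le C\sqrt{m(d+\ell)}$ with probability at least $1-e^{-\ell}$. With (15), this proves the second claim. ∎

**Proof of Lemma 3.** Put $\alpha=1/1120$ and $k=\max\{1,d\theta/\alpha^4\}$. Since $\theta\le c$, we have $k\le d$. Take $r=\alpha$ in Case I and $r=\max\{\alpha,\delta_0\sqrt{d/k}/\alpha\}$ in Case II. Let
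$$t=r\sqrt{k/d},\qquad\xi\sim N(0,I_d),\qquad y=r\xi/\sqrt d .$$
For $\|a\|\le1$, the weight $w_a=\exp(\sqrt k\langle a,\xi\rangle-k\|a\|^2/2)$ satisfies
$$\mathbb E[w_aF(y)]=\mathbb EF(y+ta),\qquad\mathbb E[w_a^2F(y)]=e^{k\|a\|^2}\mathbb EF(y+2ta).\tag{16}$$

Query $h(x)$ once and put $\phi(y)=f(x+y)-h(x)$. Let $s$ and $s'$ be independent and uniform on $[-1,1]$ and $[0,1]$. For a unit vector $a$, define
$$\begin{aligned}Y_1&=\frac{w_a-w_{-a}}{2t}\,\phi(y),&Y_2&=Y_1-w_{sa}\,a^T\nabla^2f(x+s'y)\,y,\\Y_3&=\frac{w_a-w_{-a}}{2t}\,\langle a,\nabla f(x+y)\rangle,\qquad&Y_4&=\frac{w_a+w_{-a}-2}{t^2}\,\phi(y).\end{aligned}$$

The vector $y'=y+sta$ is centered, and $\mathbb E\|y'\|^2\le2r^2$. By (16),
$$\mathbb EY_1=\mathbb E\langle a,\nabla f(x+y')\rangle,\qquad\mathbb EY_3=\mathbb E\,a^T\nabla^2f(x+y')a .$$
The mean of $Y_4$ has the same form as that of $Y_3$, with $s$ given the triangular law on $[-1,1]$. The term subtracted in $Y_2$ has mean $\mathbb E\langle a,\nabla f(x+y')-\nabla f(x)\rangle$.

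Replacing exact quantities by oracle answers changes each statistic by at most a nonnegative variable $Z$ that depends only on $a$ and the random draws. We obtain the following bounds.

| Statistic | Target | Bias | $\mathbb EZ$ |
|---|---|---|---|
| $Y_1$ | $\langle a,\nabla f(x)\rangle$ | $r^2$ | $\delta_0/t$ |
| $Y_2$ | $\langle a,\nabla f(x)\rangle$ | $0$ | $\delta_0/t+2\delta_2r$ |
| $Y_3$ | $a^T\nabla^2f(x)a$ | $2r$ | $\delta_1/t$ |
| $Y_4$ | $a^T\nabla^2f(x)a$ | $2r$ | $4\delta_0/t^2$ |

In Case I with $\theta=\delta_1^2$, use $g$ for the gradient and $Y_3$ for the Hessian. In Case I with $\theta=\delta_0$, use $Y_1$ and $Y_4$. In Case II, use $Y_2$ and $B$. By the choices of $k$ and $r$, every statistic used has bias at most $2\alpha$ and $\mathbb EZ\le4\alpha$. By (16), the bounds on $\nabla f(x)$ and $\nabla^2f$, and $t\ge\alpha/\sqrt d$, its second moment is at most $\Pi e^k$.

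Draw $C(d+\log(2/p))$ independent groups of $\lceil8\Pi e^k/\alpha^2\rceil$ samples. The same queries serve every direction $a$. For a fixed $a$, Chebyshev's and Markov's inequalities show that a group satisfies
$$|\bar Y-\mathbb EY|\le\alpha\qquad\text{and}\qquad\bar Z\le32\alpha$$
with probability at least $3/4$, where bars denote group averages. These events depend only on the random draws.

By Hoeffding's inequality and a union bound, with probability at least $1-p$ the median of the observed group averages is within $35\alpha$ of its target for every $a\in\mathcal N$. Choose the vector or symmetric matrix that minimizes the largest discrepancy from these medians. Its error on the net is at most $70\alpha$. By Lemma 1(d), its error in norm is at most $140\alpha=1/8$. ∎
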